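# A Short Analysis of Monotone Non-Submodular Maximization with Partition Matroid Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Nguyen and Thai's guarantee for PROB, a randomized algorithm for maximizing a monotone non-submodular function under a partition matroid. The algorithm, hypotheses and ratio are unchanged. The proof tracks one number, the value of the best completion of the current solution, and the ratio follows from one cancellation. The same calculation covers the sampling variant FASTPROB. We also reprove the ratios of two greedy algorithms without linear programming.

## 1 Introduction

Many selection tasks impose a separate quota on each class of items. Let $V$ be partitioned into groups $V_1,\dots,V_k$ with integer budgets $1\le b_i\le |V_i|$, and let $f:2^V\to\mathbb R_{\ge0}$ be monotone but not necessarily submodular. The problem is

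$$\max\{f(S): |S\cap V_i|\le b_i \text{ for all } i\in[k]\}.\tag{MaxMP}$$

The main result of Nguyen and Thai [2022] is that their algorithm PROB has expected approximation ratio

$$1+\Big(\frac1{\gamma'}+\alpha'-1\Big)\Big(1-\frac1{\max_i|V_i|+2}\Big),$$

where $\gamma'$ and $\alpha'$ bound the diminishing-return ratio and the curvature of $f$.

Their proof, the only one we know, couples the run with a second random sequence of solutions. It separates the candidates of each step according to that sequence, and it estimates the two resulting coefficients separately. This raises two questions: (1) Can the ratio be obtained without this construction? (2) Can their other guarantees, whose proofs are longer, be obtained as directly?

**Our Contribution.** We answer both questions positively. For PROB, we replace the second sequence by a fixed function of the current solution. An exchange bounds the expected decrease of this function, and a tangent-line inequality bounds the cost of choosing at random. When the two bounds are combined, their only unwanted term cancels.

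FASTPROB needs no second calculation. For GREEDY and THRGREEDY, a backward induction replaces the analysis of a family of linear programs. No proof below relies on a cited result.

## 2 Related Work

**Randomized greedy rules.** Drawing an element with probability proportional to a power of its gain goes back to Dobzinski and Schapira [2006] for submodular welfare. Iwata, Tanigawa and Yoshida [2016] used this rule for monotone $k$-submodular functions. Their analysis combines a sequence of hybrid solutions with the AM–GM and Hölder inequalities. Nguyen and Thai [2022] handle curvature, non-submodularity and general budgets with a hybrid sequence and AM–GM. Our exchange also appears in their proof, and our tangent-line inequality is a form of AM–GM.

Tracking the optimum of the remaining problem is an older idea too. We take it from the inductive analysis of greedy allocation by Lehmann, Lehmann and Nisan [2006].

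**Curvature bounds for greedy.** Conforti and Cornuéjols [1984] used linear programs to handle the overlap between the greedy and optimal solutions. Bian et al. [2017], Friedrich et al. [2019] and Nguyen and Thai [2022] extended their bound. Direct recurrences are known for a modified curvature [Gupta et al., 2018] and for curvature parameters of at least one [Chen and Kuhnle, 2026]. The two speed-ups considered below originate in sampled greedy [Mirzasoleiman et al., 2015] and threshold greedy [Badanidiyuru and Vondrák, 2014].

## 3 Definitions and Notations

Write $S+u=S\cup\{u\}$, $S-u=S\setminus\{u\}$ and $\Delta_uf(S)=f(S+u)-f(S)$. Put $n=|V|$, $n_i=|V_i|$, $\bar n=\max_i n_i$, $b=\sum_i b_i$ and $\hat b=\min_i b_i$. We assume $f(\emptyset)=0$, since subtracting $f(\emptyset)$ preserves all gains and can only worsen a ratio.

A set is *feasible* if it respects every budget, and *maximal* if it meets every budget exactly. By monotonicity, some optimal solution $S^*$ is maximal.

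**Definition 1** [Nguyen and Thai, 2022]. The *partition matroid diminishing-return ratio* $\gamma$ and *curvature* $\alpha$ are, respectively, the largest and smallest numbers in $[0,1]$ such that

$$\gamma\,\Delta_uf(T)\le\Delta_uf(S),\qquad \Delta_uf(T)\ge(1-\alpha)\,\Delta_uf(S)\tag{1}$$

whenever $S\subseteq T$, $T\setminus S$ is feasible and $u\notin T$.

The randomized algorithms receive bounds $0<\gamma'\le\gamma$ and $\alpha\le\alpha'\le1$, for which (1) remains true. (The guarantee is vacuous when $\gamma'=0$.) Set

$$d=1-\gamma'(1-\alpha')\in[0,1],\qquad \beta=\frac d{\gamma'}\Big(1-\frac1{\bar n+2}\Big).$$

Since $d/\gamma'=1/\gamma'+\alpha'-1$, the ratio in the introduction is $1+\beta$.

**Definition 2.** A *completion* of a feasible set $S$ is a maximal set containing $S$. Let $\Phi(S)$ be the largest value of $f$ on a completion of $S$.

## 4 PROB and FASTPROB Algorithms

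PROB adds one element per step. We write $S_t$ for its solution after $t$ steps.

> **Algorithm 1: PROB.** Start with $S=\emptyset$. Until $S$ is maximal, cycle through the groups $V_i$ that are not yet full, doing the following for each.
> 1. Set $C=V_i\setminus S$.
> 2. Set $a=\lceil(|C|+1)/d\rceil-1$.
> 3. Draw $e\in C$ with probability proportional to $(\Delta_ef(S))^a$, and add it to $S$.

The rule is undefined if $d=0$ or if all gains in $C$ vanish. In these *degenerate* cases we take any candidate of largest gain.

**Theorem 1.** *PROB satisfies $f(S^*)\le(1+\beta)\,\mathbb E[f(S_b)]$ and makes $O(\sum_i n_ib_i)$ queries.*

*Proof.* Consider a step from a given set $S$. For $u\in C$, let $x_u=\Delta_uf(S)$ and let $p_u$ be the probability of drawing $u$. Let $\mu=\sum_u p_ux_u$ be the expected gain. It suffices to show that

$$\mathbb E[\Phi(S)-\Phi(S+e)]\le\beta\mu.\tag{2}$$

Indeed, $\Phi(\emptyset)=f(S^*)$ and $\Phi(S_b)=f(S_b)$, so summing (2) over the run gives $f(S^*)-\mathbb E[f(S_b)]\le\beta\,\mathbb E[f(S_b)]$.

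Let $B$ be a best completion of $S$. It meets $C$ because the current group is not full. Choose $o\in B\cap C$ with the largest gain. Then every $u\in C$ satisfies

$$\gamma'\big(\Phi(S)-\Phi(S+u)\big)\le x_o-x_u+d\,x_u\mathbf 1[u\ne o].$$

If $u\in B$, the left side is zero and the right side is non-negative. Otherwise $B-o+u$ completes $S+u$, so by (1) the left side is at most $\gamma'\big(\Delta_of(B-o)-\Delta_uf(B-o)\big)\le x_o-(1-d)x_u$. Averaging over $u$ gives

$$\gamma'\,\mathbb E[\Phi(S)-\Phi(S+e)]\le (x_o-\mu)+d\mu-d\,p_ox_o.\tag{3}$$

In a degenerate case the right side is at most zero, which proves (2).

Otherwise, convexity of $x\mapsto x^{a+1}$ gives $(a+1)x_u^a(x_o-x_u)\le x_o^{a+1}-x_u^{a+1}$. Sum this over all $u\in C$ and divide by $(a+1)\sum_u x_u^a$. Since $|C|\le d(a+1)\le\bar n+2$, we get

$$x_o-\mu\le\frac{|C|\,p_ox_o-\mu}{a+1}\le d\,p_ox_o-\frac{d\mu}{\bar n+2}.\tag{4}$$

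Substituting (4) into (3) cancels $d\,p_ox_o$ and leaves $\gamma'\beta\mu$. This proves (2).

Finally, group $i$ takes $b_i$ steps, each evaluating at most $n_i$ gains. ∎

### How does this proof compare with the original one?

The function $\Phi$ depends only on the current set, so there is no auxiliary process to construct, maintain or condition on. The combinatorics and the algebra are also separated. Inequality (3) holds for every selection rule. Inequality (4) concerns an arbitrary list of non-negative numbers and does not depend on which candidates belong to $B$. This removes the restricted sums and the two coefficient estimates.

The exponent enters only through $|C|\le d(a+1)\le\bar n+2$. The real exponent $a=|C|/d-1$ would therefore improve $\bar n+2$ to $\bar n$, with the same proof.

The one numerical inequality that remains cannot be avoided: for $\gamma'=\alpha'=1$, Theorem 1 implies the outer inequality in (4). To see this, fix positive numbers $x_1,\dots,x_m$, an index $o$ and $\eta>0$, and define $p$ and $\mu$ as above. Take $N$ groups, each with $m$ elements of these weights, followed by a group $\{v\}$. All budgets are one. Let $w_o(S)$ be the total weight of the elements of $S$ with index $o$, and $w(S)$ that of its elements with other indices. The function

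$$f(S)=w_o(S)+\min\{w(S)+L\,\mathbf 1[v\in S],\ L\},\qquad L=N(\mu-p_ox_o+\eta),$$

is monotone submodular, with optimum $Nx_o+L$. By the law of large numbers, with probability tending to one the cap affects no gain in the first $N$ steps. Hence $\mathbb E[f(S_b)]/N\to\mu+\eta$. Letting $N\to\infty$ and then $\eta\to0$ in Theorem 1 gives $x_o-\mu\le p_ox_o-\mu/(m+2)$.

### Reducing the number of queries

Fix $\delta\in(0,1)$. FASTPROB changes only line 1 of Algorithm 1. With $j=|S\cap V_i|$, it takes $C$ to be a uniformly random subset of $V_i\setminus S$ of size

$$\min\Big\{\Big\lceil\frac{n_i-j}{b_i-j}\ln\frac b\delta\Big\rceil,\ n_i-j\Big\}.$$

Nguyen and Thai state that the ratio is preserved with probability $1-\delta$. This must be understood as a bound on a conditional expectation. For example, take $V_1=\{u,w\}$, $V_2=\{v\}$, unit budgets, $\gamma'=\alpha'=1$, $\delta<1/2$ and

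$$f(S)=\mathbf 1[u\in S]+\mathbf 1[S\cap\{v,w\}\neq\emptyset].$$

The output has half the optimal value with probability $1/2$, although $1+\beta=7/4$.

**Theorem 2.** *For FASTPROB there is an event $G$, determined by the run and auxiliary coins, such that $\Pr[G]\ge1-\delta$ and $f(S^*)\le(1+\beta)\,\mathbb E[f(S_b)\mid G]$. The algorithm evaluates at most $b+n(1+\ln b)\ln(b/\delta)$ gains.*

*Proof.* The proof of (2) applies to every $C\subseteq V_i\setminus S$ that meets a best completion of $S$. Such a completion contains $b_i-j$ of the $n_i-j$ elements of $V_i\setminus S$. The sample either contains all of $V_i\setminus S$, or misses that completion with probability at most $(1-\frac{b_i-j}{n_i-j})^{|C|}\le\delta/b$.

Let $q\ge1-\delta/b$ be the probability, given the past, that $C$ meets a best completion. Call the step *good* if this happens and a fresh coin with success probability $(1-\delta/b)/q$ succeeds. Whatever the past, each step is good with probability exactly $1-\delta/b$. The event $G$ that all steps are good thus has probability $(1-\delta/b)^b\ge1-\delta$.

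Whether a step is good is decided before its element $e$ is drawn, and the probability that all later steps are good does not depend on $e$. So, given the past and $C$, conditioning on $G$ leaves the law of $e$ unchanged. Hence (2) holds at every step under this conditioning, and we sum as before.

The number of gains evaluated is at most $\sum_i\sum_{j<b_i}\big(1+\frac{n_i}{b_i-j}\ln\frac b\delta\big)$. Bounding each harmonic sum by $1+\ln b$ gives the stated count. ∎

## 5 GREEDY-like Algorithms

Call $u\notin S$ *open* if $S+u$ is feasible. GREEDY repeatedly adds an open element of largest gain.

THRGREEDY takes $\epsilon\in(0,1)$ and starts with the threshold $\tau=\tau_0=\max_uf(\{u\})$. In each pass it scans $V$ and adds every element that is currently open and has gain at least $\tau$. It then multiplies $\tau$ by $1-\epsilon$. It stops when $S$ is maximal or $\tau<\epsilon(1-\epsilon)\tau_0/b$.

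The next theorem contains the ratios in Theorems 3 and 4 of Nguyen and Thai [2022].

**Theorem 3.** *Let $\gamma>0$. Put $\sigma=1$ for GREEDY and $\sigma=1-\epsilon$ for THRGREEDY. Each algorithm returns a set of value at least $\max(r_1,r_2)f(S^*)$, where*

$$r_1=\frac{\gamma\sigma^2}{1+\alpha\gamma\sigma},\qquad r_2=\frac1\alpha\Big[1-\Big(1-\frac{\alpha\gamma\sigma}b\Big)^{\hat b}\Big],$$

*and $r_2$ is read as its limit when $\alpha=0$.*

The proof is in Appendix A.

## 6 Discussion

The guarantee for PROB reduces to the exchange bound (3) and the numerical inequality (4). Neither depends on the order in which groups are visited, and (3) is available for any other selection rule.

With equal weights, the capped-weight example of Section 4 has limiting ratio $2-1/\bar n$ for every exponent. The bound for the exponent $|C|/d-1$ is therefore sharp when $\gamma'=\alpha'=1$. We have not determined whether it is sharp for all other parameter values.

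## Appendix A: Proofs for GREEDY and THRGREEDY

Let $e_0,\dots,e_{\ell-1}$ be the chosen elements. Put $S_t=\{e_0,\dots,e_{t-1}\}$, $g_t=\Delta_{e_t}f(S_t)$ and $\lambda=\gamma\sigma$. Both algorithms have the following properties.

- **(P1)** If $t<\ell$ and $u$ is open for $S_t$, then $\Delta_uf(S_s)\le g_t/\sigma$ for some $s\le t$.
- **(P2)** If $u$ is open for $S_\ell$, then $\Delta_uf(S_s)\le(1-\sigma)f(S_\ell)/b$ for some $s\le\ell$.

For GREEDY, (P1) holds with $s=t$, and (P2) is vacuous.

For THRGREEDY, (P1) holds with $s=0$ during the first pass. In a later pass, $u$ was rejected in the preceding one, whose threshold was at most $g_t/\sigma$. In (P2), $u$ was rejected in the last pass. That pass had threshold below $\epsilon\tau_0/b$, and $\tau_0\le g_0\le f(S_\ell)$.

### A.1 The bound $r_1$

Let $B$ be a best completion of $S_t$, where $t<\ell$. If $e_t\notin B$, exchange it for an element $o\in B\setminus S_t$ of the same group. By (1) and (P1), $\Delta_of(B-o)\le g_t/\lambda$ and $\Delta_{e_t}f(B-o)\ge(1-\alpha)g_t$. Thus

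$$\Phi(S_t)-\Phi(S_{t+1})\le(1/\lambda+\alpha-1)\,g_t.$$

This also holds if $e_t\in B$, when the left side is zero.

Now add to $S_\ell$ the missing elements of a best completion, one at a time. By (1) and (P2), $\Phi(S_\ell)-f(S_\ell)\le(1-\sigma)f(S_\ell)/\gamma$. Summing these bounds and using $1/\sigma+1-\sigma\le1/\sigma^2$ gives

$$f(S^*)\le\Big(\frac1{\gamma\sigma}+\alpha+\frac{1-\sigma}\gamma\Big)f(S_\ell)\le\frac{f(S_\ell)}{r_1}.$$

### A.2 The bound $r_2$

Let $c_s=1$ if $e_s\in S^*$, and $c_s=\alpha$ otherwise. Put

$$D_t=f(S^*)-\sum_{s<t}c_sg_s,\qquad m_t=|S^*\setminus S_t|\ge b-t.$$

The first lemma adapts the basic inequality of Conforti and Cornuéjols to gains measured at different times.

**Lemma 1.** *Let $t\le\ell$, and choose a time $s(o)\le t$ for each $o\in S^*\setminus S_t$. Then $\gamma D_t\le\sum_{o\in S^*\setminus S_t}\Delta_of(S_{s(o)})$.*

*Proof.* Transform $S_t$ into $S^*$ in stages $s=t,t-1,\dots,0$. In stage $s$, first delete $e_s$ if $s<t$ and $e_s\notin S^*$. Then insert the elements $o$ with $s(o)=s$, one at a time.

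Each operation in stage $s$ moves between sets $T$ and $T+u$ with $S_s\subseteq T\subseteq S_s\cup S^*$, so (1) applies. A deletion loses at least $(1-\alpha)g_s$, and an insertion gains at most $\Delta_of(S_s)/\gamma$. Add these changes to $f(S_t)=\sum_{s<t}g_s$. ∎

Put $z=\alpha\lambda\in[0,1]$. For integers $1\le q\le m$, define

$$h(q,m)=\frac\lambda m\sum_{j=0}^{q-1}\Big(1-\frac zm\Big)^j\in[0,\lambda],$$

so that $r_2=h(\hat b,b)$.

**Lemma 2.** *For $2\le q\le m$,*

$$h(q,m)=\frac\lambda m+\Big(1-\frac zm\Big)h(q-1,m)\le\frac\lambda m+\Big(1-\frac\lambda m\Big)h(q-1,m-1).$$

*Proof.* The equality is immediate. For the inequality, note that $(1-\lambda/m)/(m-1)\ge1/m$. Comparing the sums term by term, it suffices to show $(1-\frac z{m-1})^j\ge(1-\frac zm)^{j+1}$ for $0\le j\le m-2$. By Bernoulli's inequality and $jm\le(m-1)^2$,

$$\Big(\frac{1-z/(m-1)}{1-z/m}\Big)^j=\Big(1-\frac z{(m-1)(m-z)}\Big)^j\ge1-\frac{jz}{(m-1)^2}\ge1-\frac zm.\qquad∎$$

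Suppose first that $\ell<\hat b$. Then every element outside $S_\ell$ is open. Lemma 1 and (P2) give

$$f(S^*)\le\Big(1+\frac{1-\sigma}\gamma\Big)f(S_\ell)\le\frac{2-\sigma}{\gamma}f(S_\ell)\le \frac{f(S_\ell)}\lambda,$$

which suffices because $r_2\le\lambda$.

Now suppose that $\ell\ge\hat b$. For $t<\hat b$, every element outside $S_t$ is open, so Lemma 1 and (P1) give $g_t\ge\lambda D_t/m_t$. We show by backward induction on $t$ that

$$\sum_{s=t}^{\hat b-1}g_s\ge h(\hat b-t,m_t)\,D_t.\tag{5}$$

For $t=\hat b-1$, this is the bound on $g_t$ just obtained. For smaller $t$ we may assume $D_t>0$, since otherwise (5) is trivial. Write $h'=h(\hat b-t-1,m_{t+1})$. The induction hypothesis and $c_th'\le1$ give

$$\sum_{s=t}^{\hat b-1}g_s\ge g_t+h'(D_t-c_tg_t)\ge\Big[\frac\lambda{m_t}+\Big(1-\frac{c_t\lambda}{m_t}\Big)h'\Big]D_t.$$

The pair $(c_t,m_{t+1})$ is either $(\alpha,m_t)$ or $(1,m_t-1)$. In both cases Lemma 2 shows that the bracket is at least $h(\hat b-t,m_t)$, which proves (5).

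Taking $t=0$ in (5) gives $f(S_\ell)\ge r_2f(S^*)$ and completes the proof of Theorem 3. ∎
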